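\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\Hol}{\operatorname{Hol}}

\begin{document}

\title[Geodesics on H\"older equilibrium probabilities]
{Geodesics on the manifold of H\"older equilibrium probabilities:
non-existence for the variance metric and explicit solutions of a
reduced equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $T$ be the shift on $\{1,\dots,d\}^{\mathbb N}$ or a $d$ to $1$
expanding circle map of class $C^{1+\alpha}$, where $d\geq2$. The manifold
$\N$ of H\"older equilibrium probabilities has a Riemannian metric given
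by the asymptotic variance. A theorem of Lopes and Ruggiero asserts that
this metric has geodesics in all directions near any point admitting a
Fourier-like basis. We show that this assertion is false: every $C^2$
geodesic is constant, and the Riemannian distance vanishes identically.

We also give a short proof of a corrected statement. The rule used by
those authors to differentiate the metric omits a series of correlations,
and leads to a reduced geodesic equation. We solve the reduced equation in
closed form, for all initial data and with no hypothesis on bases. The
time of existence is uniform over velocities of bounded H\"older norm. The
solutions are the geodesics of a different metric, which can be chosen to
agree with the variance metric at any one given point.
\end{abstract}

\maketitle

\section{Introduction}

Giulietti, Kloeckner, Lopes and Marcon \cite{GKLM} showed that the
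H\"older equilibrium probabilities of an expanding system form an analytic
Banach manifold, on which the asymptotic variance defines a Riemannian
metric. The metric is weak: its norm is not equivalent to the H\"older
norm. The general theory therefore does not provide geodesics. Their
existence is the main theorem of Lopes and Ruggiero \cite{LR}, where it is
approached through finite dimensional approximations and compactness.

Our aim was a simpler proof of that theorem. \emph{No proof of it at full
strength is possible, because it is false as stated.} We prove this, and
then prove a corrected version by a direct computation.

Let us fix the setting. Throughout, $d\geq2$ and $T:M\to M$ is the shift
on $M=\{1,\dots,d\}^{\mathbb N}$, or a $d$ to $1$ expanding map of
$M=S^1$ of class $C^{1+\alpha}$. We write $\Hol$ for the Banach algebra of
real H\"older functions of a fixed exponent, and $\|\cdot\|$ for its norm.
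The Ruelle operator and the manifold of normalized potentials are
\[
\LL_Af(x)=\sum_{T(y)=x}e^{A(y)}f(y),\qquad
\N=\{A\in\Hol:\LL_A1=1\}.
\]
A point $A\in\N$ is identified with its equilibrium probability $\mu_A$.
The tangent space $T_A\N$ is the kernel of $\LL_A$ in $\Hol$, and the
variance metric is
\[
g_A(X,Y)=\int XY\,d\mu_A,\qquad |X|_A^2=g_A(X,X).
\]
Curves in $\N$ are differentiated as $\Hol$-valued maps, and
$B_r(A)=\{Q\in\N:\|Q-A\|<r\}$.

An orthonormal Hilbert basis of the kernel of $\LL_A$ is called
\emph{Fourier-like} in \cite{LR} when the $C^0$ and $L^2(\mu_A)$ norms of
its elements lie between two positive constants. Theorem 1.2 of \cite{LR}
makes the following assertion.

\begin{quote}
(LR) If $A\in\N$ admits a Fourier-like basis, then for some $r>0$ each
$Q\in B_r(A)$ and each unit vector $X\in T_Q\N$ are the initial data of
exactly one geodesic $(-\epsilon,\epsilon)\to B_r(A)$, with
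$\epsilon=\epsilon(A,Q)>0$. This applies in particular to the shift on two
symbols.
\end{quote}

The hypothesis is satisfied, for instance, by the probability of maximal
entropy on two symbols (Section \ref{sec:ex}). The conclusion fails at
every point and in every direction.

\begin{theorem}\label{thm:no}
Every $C^2$ geodesic of $(\N,g)$ is constant. Moreover, $g$ has no
Levi-Civita connection.
\end{theorem}

Geodesics are defined here by the dual form of the geodesic equation, as
used in \cite{LR}, which makes sense without a connection (Definition
\ref{def:geo}). The proof consists in testing that equation against the
tangent vectors $X\cdot(X\circ T^k)$, where $X$ is the velocity, and
letting $k\to\infty$.

To see what can be saved, consider the rule
\begin{equation}\label{eq:rule}
\frac{d}{dt}\int f_t\,d\mu_{\gamma(t)}
=\int\big(f_t'+f_t\,\gamma'(t)\big)\,d\mu_{\gamma(t)}.
\end{equation}
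It is correct when $f_t$ is tangent to $\N$ at $\gamma(t)$, and it is so
stated in \cite[Lemma 2.5]{LR}. In the proof of \cite[Lemma 3.5]{LR},
however, the metric is differentiated by applying \eqref{eq:rule} to a
product of two tangent vectors, and for such functions a series of
correlations is missing. If the metric is differentiated by
\eqref{eq:rule}, the geodesic equation becomes
\begin{equation}\label{eq:red}
\int\Big(\gamma''(t)+\frac12\gamma'(t)^2\Big)Y\,d\mu_{\gamma(t)}=0
\qquad\text{for all $t$ and all }Y\in T_{\gamma(t)}\N .
\end{equation}
We call \eqref{eq:red} the \emph{reduced equation}. It has a Riemannian
meaning of its own. Given a Borel probability $m$ of full support on $M$,
define the \emph{frozen metric}
\[
g^m_Q(X,Y)=\int\LL_Q(XY)\,dm,\qquad X,Y\in T_Q\N .
\]
When $m=\mu_A$, it coincides with $g$ at the point $A$. The corrected form
of (LR) is the following.

\begin{theorem}\label{thm:yes}
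Let $m$ be a Borel probability of full support on $M$.
\begin{enumerate}
\item A $C^2$ curve in $\N$ solves the reduced equation \eqref{eq:red} if
and only if it is a geodesic of $g^m$.
\item Given $Q\in\N$ and $X\in T_Q\N$, put
$\omega=\sqrt{\LL_Q(X^2)\circ T}$ and
\begin{equation}\label{eq:sol}
v_t=\cos\frac{\omega t}{2}+X\,\frac{\sin(\omega t/2)}{\omega},
\qquad \gamma_X(t)=Q+2\log v_t ,
\end{equation}
where the quotient means $t/2$ if $\omega=0$. Let $I_X$ be the largest
interval around $0$ on which $\min_M v_t>0$. It is open and contains every
$t$ with $|t|\,\|X\|_\infty\leq1$. Then $\gamma_X:I_X\to\N$ is an analytic
solution of \eqref{eq:red} with $\gamma_X(0)=Q$ and $\gamma_X'(0)=X$.
Every $C^2$ solution with these data is a restriction of $\gamma_X$.
\item Given $A\in\N$, $r>0$ and $Q\in B_r(A)$, there is
$\epsilon=\epsilon(A,r,Q)>0$ such that $\gamma_X(t)$ is defined and lies
in $B_r(A)$ whenever $X\in T_Q\N$ and $|t|\,\|X\|<\epsilon$.
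\end{enumerate}
\end{theorem}

Thus (LR) becomes true, with no hypothesis on bases, after two changes.
The geodesic equation of $g$ is replaced by \eqref{eq:red}, and, for the
uniformity of $\epsilon$, unit vectors are taken in the H\"older norm.
Example \ref{ex:time} shows that the second change is also needed. The
proof uses neither approximation nor compactness.

Finally, one cannot recover geodesics of $g$ by minimizing length.

\begin{theorem}\label{thm:dist}
Any two points of $\N$ are joined by piecewise analytic curves in $\N$ of
arbitrarily small $g$-length.
\end{theorem}

Let us comment on earlier work. The correct replacement for
\eqref{eq:rule} is \cite[Theorem C]{GKLM}; we include a short proof. The
existence of geodesics was also asserted, with the same strategy as in
\cite{LR}, in a preprint version of \cite{LR1}. Formula \eqref{eq:sol}
comes from the classical fact, going back to Bhattacharyya and Rao, that
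square roots turn the Fisher metric of a simplex into the metric of a
sphere; see \cite{Fr} for spaces of densities. For finite stochastic
matrices, the frozen metrics are the weighted products of Fisher metrics
studied by Mont\'ufar, Rauh and Ay \cite{MRA} (see also \cite{Leb}), and
great circles are used row by row in \cite{LTS}. Theorem \ref{thm:yes}
applies this idea to each fiber of $T$. For other weak metrics, the
absence of a Levi-Civita connection was found by Bauer, Bruveris and
Michor \cite{BBM}, and the vanishing of the distance by Michor and Mumford
\cite{MM}. We know of no earlier statement of Theorem \ref{thm:no} or
Theorem \ref{thm:dist}. We do not examine the part of \cite{LR} on
information projections, and our proofs use no result of \cite{LR} or
\cite{LR1}.

Section \ref{sec:pre} derives the geodesic equation. Theorems
\ref{thm:no}, \ref{thm:yes} and \ref{thm:dist} are proved in Sections
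\ref{sec:no}, \ref{sec:yes} and \ref{sec:dist}. Section \ref{sec:ex}
contains a counterexample to (LR) that can be checked by hand, and
locates the failure of the approximation argument.

\section{Preliminaries on the geodesic equation in $\N$}\label{sec:pre}

\subsection{Geodesics of a weak Riemannian metric}

A \emph{variation} of a $C^2$ curve $\gamma$ in $\N$ is a $C^2$ map
$\Gamma(t,s)$ into $\N$ with $\Gamma(t,0)=\gamma(t)$. Write
$X=\partial_t\Gamma$, $Y=\partial_s\Gamma$ and
\begin{equation}\label{eq:K}
K=\Big(\partial_t\,g(X,Y)-\frac12\,\partial_s\,g(X,X)\Big)\Big|_{s=0}.
\end{equation}

\begin{definition}\label{def:geo}
The curve $\gamma$ is a \emph{geodesic} of $g$ if $K$ vanishes identically
for every variation. Geodesics of $g^m$ are defined in the same way.
\end{definition}

This is the Euler--Lagrange equation of the energy: for a variation with
fixed ends, the derivative of $\frac12\int g(X,X)\,dt$ at $s=0$ is
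$-\int K\,dt$. If $\nabla$ is a torsion-free connection compatible with
$g$, then $\nabla_tY=\nabla_sX$, and so
\begin{equation}\label{eq:LC}
K=g(\nabla_{\gamma'}\gamma',Y).
\end{equation}
Thus \eqref{eq:K} is the expression for $g(\nabla_XX,Y)$ used in
\cite[Subsection 3.2]{LR}, written for commuting fields, and any curve
with $\nabla_{\gamma'}\gamma'=0$ satisfies Definition \ref{def:geo}.

Every $Y_0\in T_{\gamma(t_0)}\N$ occurs as $\partial_s\Gamma(t_0,0)$.
Indeed, it suffices to take
\begin{equation}\label{eq:var}
\Gamma(t,s)=\gamma(t)+sY_0-\log\big(\LL_{\gamma(t)}e^{sY_0}\big)\circ T .
\end{equation}

\subsection{Facts from Thermodynamic Formalism}

Let $A\in\N$. By the Ruelle--Perron--Frobenius theorem (see \cite{PP} and
\cite[Section 2]{GKLM}), the probability $\mu_A$ is $T$-invariant, has
full support and satisfies $\LL_A^*\mu_A=\mu_A$, and there are $C>0$ and
$\rho\in(0,1)$ such that
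\begin{equation}\label{eq:gap}
\Big\|\LL_A^nf-\int f\,d\mu_A\Big\|\leq C\rho^n\|f\|,
\qquad f\in\Hol,\ n\geq0.
\end{equation}
The identity $\LL_A(f\cdot(h\circ T))=h\,\LL_Af$ gives
\begin{equation}\label{eq:dual}
\int f\cdot(h\circ T^n)\,d\mu_A=\int(\LL_A^nf)\,h\,d\mu_A .
\end{equation}
A vector $Z\in T_A\N$ has $\int Z\,d\mu_A=\int\LL_AZ\,d\mu_A=0$. Hence
\begin{equation}\label{eq:mix}
\Big|\int f\cdot(Z\circ T^n)\,d\mu_A\Big|\leq C\rho^n\|f\|\,\|Z\|,
\qquad n\geq0,
\end{equation}
and we may define
\[
E_A(f,Z)=\sum_{n\geq1}\int f\cdot(Z\circ T^n)\,d\mu_A,
\qquad f\in\Hol,\ Z\in T_A\N .
\]

\subsection{On the derivative of the metric}

The series $E_A$ is the term missing from \eqref{eq:rule}. By
\eqref{eq:dual}, it vanishes when $f$ is tangent.

\begin{lemma}[{cf.\ \cite[Theorem C]{GKLM}}]\label{lem:resp}
Let $A_t\in\N$ and $f_t\in\Hol$ be $C^1$ curves, with $A_0=A$ and
$A_0'=Z$. Then
\[
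\frac{d}{dt}\Big|_{t=0}\int f_t\,d\mu_{A_t}
=\int(f_0'+f_0Z)\,d\mu_A+E_A(f_0,Z).
\]
\end{lemma}

\begin{proof}
Given $f\in\Hol$, put $h=\sum_{n\geq0}(\LL_A^nf-\int f\,d\mu_A)\in\Hol$,
so that $h-\LL_Ah=f-\int f\,d\mu_A$. Integrating against
$\mu_{A_t}=\LL_{A_t}^*\mu_{A_t}$, we get
\[
\int f\,d\mu_{A_t}-\int f\,d\mu_A=\int(\LL_{A_t}-\LL_A)h\,d\mu_{A_t}.
\]
In particular $\int f\,d\mu_{A_t}\to\int f\,d\mu_A$ as $t\to0$, for every
$f\in\Hol$. Since $t^{-1}(\LL_{A_t}-\LL_A)h\to\LL_A(Zh)$ uniformly, the
derivative of $\int f\,d\mu_{A_t}$ at $0$ is
\[
\int Zh\,d\mu_A=\sum_{n\geq0}\int Z\,\LL_A^nf\,d\mu_A
=\int fZ\,d\mu_A+E_A(f,Z).
\]
Apply this to $f=f_0$, and add
$\lim_{t\to0}\int t^{-1}(f_t-f_0)\,d\mu_{A_t}=\int f_0'\,d\mu_A$.
\end{proof}

\begin{proposition}\label{prop:K}
Fix $t$, and let $A=\gamma(t)$ and $X=\gamma'(t)$. The value of
\eqref{eq:K} at $t$ depends on the variation only through
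$Y=\partial_s\Gamma(t,0)$, and equals
\begin{equation}\label{eq:full}
K(Y)=\int\Big(\gamma''(t)+\frac12X^2\Big)Y\,d\mu_A
+E_A(XY,X)-\frac12E_A(X^2,Y).
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{lem:resp} gives
\begin{align*}
\partial_t\,g(X,Y)&=\int\big(Y\partial_tX+X\partial_tY+X^2Y\big)\,d\mu_A
+E_A(XY,X),\\
\tfrac12\partial_s\,g(X,X)&=\int\big(X\partial_sX+\tfrac12X^2Y\big)\,d\mu_A
+\tfrac12E_A(X^2,Y).
\end{align*}
Subtract, using $\partial_tY=\partial_sX$.
\end{proof}

By \eqref{eq:var}, $\gamma$ is a geodesic of $g$ exactly when $K(Y)=0$ for
all $t$ and all $Y\in T_{\gamma(t)}\N$. Using \eqref{eq:rule} in place of
Lemma \ref{lem:resp} deletes the two terms $E_A$ and gives the reduced
equation \eqref{eq:red}.

\section{The non-existence of geodesics for the variance metric}
\label{sec:no}

\begin{proof}[Proof of Theorem \ref{thm:no}]
Let $\gamma$ be any $C^2$ curve in $\N$. Fix $t$, and write $A=\gamma(t)$,
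$X=\gamma'(t)$ and $\mu=\mu_A$. For $k\geq1$ put
\[
Y_k=X\cdot(X\circ T^k).
\]
Then $\LL_AY_k=(X\circ T^{k-1})\,\LL_AX=0$, so $Y_k\in T_A\N$. By
\eqref{eq:mix},
\begin{equation}\label{eq:weak}
\lim_{k\to\infty}\int WY_k\,d\mu=0\qquad\text{for every }W\in\Hol .
\end{equation}

\textbf{Claim:} $K(Y_k)\to|X|_A^4$ as $k\to\infty$.

\smallskip
The first term of \eqref{eq:full} tends to $0$ by \eqref{eq:weak}. Let
$f=X^2-|X|_A^2$, which has zero mean. By \eqref{eq:gap}, the series
$h=\sum_{n\geq1}\LL_A^nf$ converges in $\Hol$. Since $\int Y_k\,d\mu=0$,
we get from \eqref{eq:dual} that $E_A(X^2,Y_k)=\int hY_k\,d\mu$. This also
tends to $0$ by \eqref{eq:weak}. The remaining term is
\[
E_A(XY_k,X)=|X|_A^2\sum_{n\geq1}\int(X\circ T^k)(X\circ T^n)\,d\mu
+\sum_{n\geq1}\int f\,(X\circ T^k)(X\circ T^n)\,d\mu .
\]
Write $i=\min(k,n)$ and $j=\max(k,n)$. The $n$-th integral of the first
sum is $\int X\,\LL_A^{j-i}X\,d\mu$. It equals $|X|_A^2$ for $n=k$, and
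$0$ otherwise. The $n$-th integral of the second sum is
\[
\int(X\,\LL_A^if)\cdot(X\circ T^{j-i})\,d\mu .
\]
By \eqref{eq:mix} and \eqref{eq:gap}, its absolute value is at most
$C^2\rho^{\,j}\|f\|\,\|X\|^2$. As
\[
\sum_{n\geq1}\rho^{\max(k,n)}=\Big(k+\frac{\rho}{1-\rho}\Big)\rho^k
\longrightarrow0,
\]
the Claim follows.

\smallskip
If $\gamma$ is a geodesic, then $K(Y_k)=0$ for all $k$, so $|X|_A=0$.
Since $\mu$ has full support, $\gamma'(t)=0$. As $t$ was arbitrary,
$\gamma$ is constant.

If $g$ had a Levi-Civita connection, then \eqref{eq:LC} and
\eqref{eq:weak}, with $W=\nabla_{\gamma'}\gamma'$, would give
$K(Y_k)\to0$ along every smooth curve. This contradicts the Claim at any
point where $\gamma'\neq0$.
\end{proof}

\section{The existence of solutions of the reduced equation}
\label{sec:yes}

We call the sets $T^{-1}(x)$ \emph{fibers}. A function $W\in\Hol$ is
constant on fibers if and only if $W=(\LL_AW)\circ T$, where $A$ is any
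point of $\N$.

\begin{proof}[Proof of Theorem \ref{thm:yes}]
(1) Since $m$ is fixed, differentiating $g^m$ only requires
differentiating the finite sum that defines $\LL_\Gamma$. This gives
$\partial_t(\LL_\Gamma f)=\LL_\Gamma(\partial_tf+Xf)$, and similarly in
$s$. Using $\partial_tY=\partial_sX$, the expression \eqref{eq:K} for
$g^m$ is therefore
\begin{equation}\label{eq:Km}
\int\LL_{\gamma}(WY)\,dm,\qquad\text{where }
W=\gamma''+\frac12(\gamma')^2 .
\end{equation}
Fix $t$. If $W$ is constant on fibers, then $\LL_\gamma(WY)=0$ for every
tangent vector $Y$. Conversely, suppose that \eqref{eq:Km} vanishes for
the tangent vector $Y=W-(\LL_\gamma W)\circ T$. Then
$\int\LL_\gamma(Y^2)\,dm=0$, so $Y=0$. Thus \eqref{eq:Km} vanishes for all
tangent $Y$ if and only if
\begin{equation}\label{eq:fib}
\gamma''+\frac12(\gamma')^2\quad\text{is constant on fibers.}
\end{equation}
This condition does not involve $m$, and \eqref{eq:red} at time $t$ is the
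case $m=\mu_{\gamma(t)}$. This proves (1).

\smallskip
(2) The functions $a(z)=\cos(\sqrt z/2)$ and
$b(z)=\sin(\sqrt z/2)/\sqrt z$ are entire, so they act on the Banach
algebra $\Hol$. Hence
\[
V(Z)=a\big(\LL_Q(Z^2)\circ T\big)+Z\,b\big(\LL_Q(Z^2)\circ T\big)
\]
is an analytic map from $T_Q\N$ to $\Hol$, with $V(0)=1$ and $v_t=V(tX)$.
It follows that $I_X$ is open and that $\gamma_X$ is analytic on it. Since
$0\leq\omega\leq\|X\|_\infty$, we have $v_t\geq1-\frac18-\frac12>0$ when
$|t|\,\|X\|_\infty\leq1$.

On each fiber, $\omega$ is constant, and $X$ has mean $0$ and second
moment $\omega^2$ for the probability weights $e^Q$. Therefore
\[
(\LL_{\gamma_X(t)}1)\circ T=\LL_Q(v_t^2)\circ T
=\cos^2\frac{\omega t}2+\sin^2\frac{\omega t}2=1,
\]
that is, $\gamma_X(t)\in\N$. From $\gamma_X'=2v_t'/v_t$ we get
$\gamma_X'(0)=X$ and
\[
\gamma_X''+\frac12(\gamma_X')^2=\frac{2v_t''}{v_t}=-\frac{\omega^2}{2}.
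\]
So \eqref{eq:fib} holds, and $\gamma_X$ is a solution with
$\gamma_X(0)=Q$.

Now let $\gamma:I\to\N$ be any $C^2$ solution with the same data.
Differentiating $\LL_\gamma1=1$ twice gives
$\LL_\gamma(\gamma''+(\gamma')^2)=0$. Together with \eqref{eq:fib}, this
yields
\[
\gamma''=-\frac12(\gamma')^2-\frac12\LL_\gamma\big((\gamma')^2\big)\circ T.
\]
On a fiber $\{y_1,\dots,y_d\}$, the numbers $q_i(t)=\gamma(t)(y_i)$ thus
solve the smooth system
\[
q_i''=-\frac12(q_i')^2-\frac12\sum_{j=1}^de^{q_j}(q_j')^2,
\qquad i=1,\dots,d.
\]
By uniqueness for ordinary differential equations in $\mathbb R^d$, we
have $\gamma=\gamma_X$ on $I\cap I_X$. If $I$ contained an endpoint $t_*$
of $I_X$, continuity would give $v_{t_*}=e^{(\gamma(t_*)-Q)/2}>0$,
contrary to the definition of $I_X$. Hence $I\subset I_X$.

\smallskip
(3) By continuity of $V$ at $0$, there is $\epsilon>0$ such that $V(Z)>0$
and $\|2\log V(Z)\|<r-\|Q-A\|$ whenever $\|Z\|<\epsilon$. Take $Z=tX$.
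\end{proof}

Theorem 3.11 of \cite{LR} asserts that, on two symbols, any two points are
joined by a geodesic of $g$. For distinct points this is excluded by
Theorem \ref{thm:no}. Its analogue for the reduced equation holds.

\begin{corollary}
Any $Q,B\in\N$ are joined by a solution of \eqref{eq:red}.
\end{corollary}

\begin{proof}
Let $u=e^{(B-Q)/2}$ and $c=(\LL_Qu)\circ T$. Since $\LL_Q(u^2)=1$, the
Cauchy--Schwarz inequality gives $0<c\leq1$. Put $\theta=\arccos c$;
quotients by $\sin\theta$ are extended by continuity to $\theta=0$. The
formula $\theta/\sin\theta=\int_0^\infty(1+2cs+s^2)^{-1}ds$ shows that
$\theta/\sin\theta$ is a Lipschitz function of $c\in[0,1]$, so it belongs
to $\Hol$. Then $X=2(u-c)\,\theta/\sin\theta$ lies in $T_Q\N$ and has
$\omega=2\theta$. Thus
\[
v_t=\frac{\sin((1-t)\theta)+u\sin(t\theta)}{\sin\theta}.
\]
This is positive for $0\leq t\leq1$, and $v_1=u$ means that
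$\gamma_X(1)=B$.
\end{proof}

\section{The vanishing of the Riemannian distance}\label{sec:dist}

This section uses the following further facts
\cite[Section 2.2, Corollary B and Theorem D]{GKLM}. For each $H\in\Hol$
there are a unique $\Pi(H)\in\N$ and a unique number $P(H)$, the pressure,
such that
\begin{equation}\label{eq:norm}
H=\Pi(H)+P(H)+u\circ T-u\qquad\text{for some }u\in\Hol .
\end{equation}
The maps $\Pi$ and $P$ are analytic. If $f\in\Hol$, $\gamma(t)=\Pi(H+tf)$
and $p(t)=P(H+tf)$, then
\begin{equation}\label{eq:press}
p'(t)=\int f\,d\mu_{\gamma(t)},\qquad p''(t)=|\gamma'(t)|_{\gamma(t)}^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
Let $A,B\in\N$, $\beta=\|A-B\|_\infty$ and $n\geq1$. Write
$S_nA=\sum_{j=0}^{n-1}A\circ T^j$, and put
\[
F=\max(S_nA,S_nB)\in\Hol,\qquad D=\Pi(F/n).
\]
We shall join both $A$ and $B$ to $D$ by short curves.

For every $x$ we have
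$\sum_{T^ny=x}e^{F(y)}\leq\LL_A^n1(x)+\LL_B^n1(x)=2$. By \eqref{eq:norm},
the invariance of $\mu_D$ and Jensen's inequality,
\begin{align*}
nP(F/n)=\int(F-S_nD)\,d\mu_D
&\leq\log\int\LL_D^n\big(e^{F-S_nD}\big)\,d\mu_D\\
&=\log\int\sum_{T^ny=x}e^{F(y)}\,d\mu_D(x)\leq\log2 .
\end{align*}

Apply \eqref{eq:press} with $H=S_nA/n$ and $f=(F-S_nA)/n$. Since $H-A$ is
a coboundary, $\gamma(0)=A$ and $p(0)=0$. Also $\gamma(1)=D$ and
$p(1)\leq(\log2)/n$. From $0\leq f\leq\beta$ we get $0\leq p'\leq\beta$.
Integration by parts gives
\[
\int_0^1\Big(1-t+\frac1n\Big)p''(t)\,dt
=p(1)-p'(0)+\frac{p'(1)-p'(0)}n\leq\frac{\log2+\beta}{n}.
\]
By the Cauchy--Schwarz inequality, the squared length of $\gamma$ is
\[
\Big(\int_0^1\sqrt{p''(t)}\,dt\Big)^2
\leq\frac{\log2+\beta}{n}\int_0^1\frac{dt}{1-t+1/n}
=(\log2+\beta)\,\frac{\log(n+1)}{n}.
\]
Exchanging $A$ and $B$ gives a curve from $B$ to $D$ with the same bound.
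The bound tends to $0$ as $n\to\infty$.
\end{proof}

\section{On the probability of maximal entropy for two symbols}
\label{sec:ex}

Name the symbols $\pm1$, so that the coordinates $x_1,x_2,\dots$ are
functions on $M=\{-1,1\}^{\mathbb N}$. Let $A=-\log2$. Under $\mu=\mu_A$
the coordinates are independent, with mean zero. The kernel of $\LL_A$
consists of the functions that are odd in $x_1$. The Walsh functions
\begin{equation}\label{eq:walsh}
x_1\prod_{i\in J}x_i,\qquad J\subset\{2,3,\dots\}\text{ finite},
\end{equation}
form an orthonormal Hilbert basis of it, and all have absolute value $1$.
So $A$ satisfies the hypothesis of (LR). Put $X=x_1$ and
$Y_k=x_1x_{k+1}$.

\begin{example}[The rule \eqref{eq:rule} fails for products]
The curve $\gamma(t)=\log((1+tx_1)/2)$ starts at $A$ with velocity $X$,
and $\mu_{\gamma(t)}$ is the Bernoulli probability with mean $t$. For the
product $f=XY_1=x_2$ we have $\int f\,d\mu_{\gamma(t)}=t$, whose
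derivative is $1$. At $t=0$ the right side of \eqref{eq:rule} is
$\int x_2x_1\,d\mu=0$.
\end{example}

\begin{example}[A counterexample to (LR)]
Let $\gamma$ be a $C^2$ curve in $\N$ with $\gamma(0)=A$ and
$\gamma'(0)=X$. Here $X^2=1$, so $E_A(X^2,Y_k)=0$, while
\[
E_A(XY_k,X)=\sum_{n\geq1}\int x_{k+1}x_{n+1}\,d\mu=1.
\]
By \eqref{eq:full}, the equation $K(Y_k)=0$ at $t=0$ reads
\begin{equation}\label{eq:bessel}
\int\gamma''(0)\,Y_k\,d\mu=-1.
\end{equation}
The $Y_k$ are orthonormal, so Bessel's inequality prevents
\eqref{eq:bessel} from holding for all $k$.

This also shows where the approximation in \cite{LR} breaks down. That
argument uses submanifolds whose tangent spaces at $A$ are spanned by
longer and longer initial segments of a Fourier-like basis. Each is finite
dimensional, and so has a geodesic for the induced metric with any given
initial velocity. Take the basis \eqref{eq:walsh} and the velocity $X$.
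Once the segment contains $X,Y_1,\dots,Y_N$, this geodesic satisfies
\eqref{eq:bessel} for $k\leq N$, whence
$\|\gamma''(0)\|_{L^2(\mu)}\geq\sqrt N$. The accelerations are therefore
unbounded, whereas the proof of \cite[Lemma 3.6]{LR} needs a subsequence
of them to converge.
\end{example}

\begin{example}[The time of existence for the reduced equation]
\label{ex:time}
Let $U_n=\{x_2=\dots=x_{n+1}=1\}$ and $Z_n=2^{n/2}x_1\mathbf 1_{U_n}$.
Then $Z_n\in T_A\N$ and $|Z_n|_A=1$. For this velocity, \eqref{eq:sol}
gives $v_t=1$ outside $U_n$, and
\[
v_t=\cos(2^{n/2}t/2)+x_1\sin(2^{n/2}t/2)\qquad\text{on }U_n .
\]
Hence $I_{Z_n}=\{t:|t|<2^{-n/2}\pi/2\}$. By Theorem \ref{thm:yes}(2), no
single $\epsilon>0$ serves for all vectors of Riemannian norm one at $A$.
\end{example}

\end{document}
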